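# The Number of Peaks of Bayes Factor Functions Based on Non-Local Moment Prior Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a Bayes factor function, combined over replicated experiments under moment priors of a common order $r>0$, is unimodal for all data and all numbers of replications. For $F_{k,m}$ and two-sided $t$ tests with $m\ge3$ denominator degrees of freedom, this happens exactly when the largest sample size exceeds that of each study by a factor of at most $1+2r/(k+m-2)$. For $\chi^2$ and two-sided $z$ tests the factor is 2. For these last two tests we also count the peaks that can occur when sample sizes lie within a factor $R$ of one another. If $r$ is an integer, the maximum is given exactly by zeros of Legendre polynomials and is about $1.20\sqrt R$ for large $R$. If $r$ is not an integer, it is $R^{1+o(1)}$.

## 1. Introduction

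Bayes factors based on test statistics (Johnson, 2005) and non-local priors (Johnson and Rossell, 2010) were indexed by effect size in Johnson, Pramanik and Shudde (2023), who called the resulting curves Bayes factor functions (BFFs). Datta, Shudde and Johnson (2023) (hereafter DSJ) extended the construction to moment priors of any real order $r>0$. They combined the BFFs of 20 replicated experiments, with an estimated order of 9.99, and reported the effect size at which the combined curve is largest. Datta et al. (2025) discuss the hierarchical model behind such combinations.

In this article we ask when a combined BFF must have a single peak, and how many peaks it can have otherwise. The closest work known to us concerns normal random effects, which correspond to the local prior $r=0$. Gross, Drton and Petrović (2012) count the complex roots of the likelihood equations in the unbalanced one-way layout and exhibit bimodal likelihoods. Grządziel (2016) extends their bounds to other mixed models. Those bounds grow with the number of distinct group sizes or eigenvalues. Ours hold for any number of studies and describe the effect of $r$.

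## 2. Peaks of combined BFFs

We follow the model of DSJ and use the following notation.

- The order $r>0$ and the numerator degrees of freedom $k$ are common to all studies. We set $b=k/2$ and $a=b+r$.
- The *design* of a study is a pair $(n,m)$. Here $n$ is the sample size, or $n_1n_2/(n_1+n_2)$ in a two-sample test. The denominator degrees of freedom are $m$, with $m=\infty$ for $z$ and $\chi^2$ tests.
- The prior scale is $\tau^2=ns$, where $s$ is a fixed positive multiple of the squared standardized effect $\omega^2$. For $z$ and $t$ tests, $s=\omega^2/(2r)$.

The Bayes factors based on a $\chi^2_k$ statistic $h$ and an $F_{k,m}$ statistic $f$ are

$$
\frac{{}_1F_1\!\left(a,b;\frac{\tau^2h}{2(1+\tau^2)}\right)}{(1+\tau^2)^{a}}
\qquad\text{and}\qquad
\frac{{}_2F_1\!\left(a,\frac{k+m}2,b;\frac{\tau^2kf}{(1+\tau^2)(m+kf)}\right)}{(1+\tau^2)^{a}}. \tag{1}
$$

Two-sided $z$ and $t$ tests are the cases $k=1$, $h=z^2$ and $f=t^2$. (The two-sided $t$ formula printed in DSJ has an additional term that is odd in $t$. That term is zero because the prior is symmetric.)

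The *combined BFF* is the product of the Bayes factors of finitely many studies, regarded as a function of $\omega$. A *peak* is a strict local maximum at some $\omega>0$. The BFF is *unimodal* if it is strictly decreasing, or strictly increasing and then strictly decreasing.

**Table 1.** The sample-size factor $\kappa$ of a design.

| Test | Restriction | $\kappa$ |
|---|---|---|
| $z$ | none | $2$ |
| $t_m$ | $m\ge3$ | $1+2r/(m-1)$ |
| $\chi^2_k$ | none | $2$ |
| $F_{k,m}$ | $m\ge3$ | $1+2r/(k+m-2)$ |

**Theorem 1.** *Fix finitely many designs $(n_i,m_i)$ with $3\le m_i\le\infty$, and let $\kappa_i$ be given by Table 1.*

*(a) If*
$$\max_i n_i\le\min_i\kappa_in_i, \tag{2}$$
*then every combined BFF formed from (1) with these designs is unimodal, whatever the statistics and however often each design is replicated.*

*(b) If (2) fails, some collection of studies using two of these designs has a combined BFF with at least two peaks.*

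*Both statements also hold for one-sided $z$ and $t$ tests when every statistic is zero or has the hypothesized sign.*

For $\chi^2_k$ tests, including two-sided $z$ tests, let $N_r(R)$ be the largest number of peaks among all combined BFFs with $\max n_i/\min n_i\le R$. The number of studies is unrestricted. Let $x_J$ be the smallest zero of the shifted Legendre polynomial $P_J(2x-1)$.

**Theorem 2.** *Fix $k$ and $r>0$.*

*(a) If $r$ is an integer, then for every $R\ge1$,*
$$N_r(R)=1+\#\{J\ge1: Rx_J>1\}.$$

*(b) If $r$ is not an integer, then for every $\beta<1$ and all sufficiently large $R$,*
$$R^\beta\le N_r(R)\le CR\log R,$$
*where $C$ is an absolute constant.*

For integer orders, a second, third, fourth and fifth peak become possible when $R$ exceeds $2$, $3+\sqrt3$, $5+\sqrt{15}$ and $14.40\ldots$, respectively. Moreover, $x_J\sim j_0^2/(4J^2)$, where $j_0=2.4048\ldots$ is the first zero of the Bessel function $J_0$ (Szegő, 1975, §8.1). Hence $N_r(R)\sim(j_0/2)\sqrt R$.

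The difference between the two parts comes from the zeros of ${}_1F_1(a,b;\cdot)$. They are all real when $r$ is an integer. Otherwise there are infinitely many, and their arguments approach $\pm\pi/2$. Proofs appear in the Supplemental Material.

## 3. Selection of the prior order

For $t$ and $F$ tests, condition (2) is a lower bound on the order:

$$r\ \ge\ \max_i\ \frac{k+m_i-2}{2}\left(\frac{\max_jn_j}{n_i}-1\right). \tag{3}$$

In one-sample $t$ tests with all $n_i\ge4$, it reads $\max_j n_j-n_i\le2rn_i/(n_i-2)$ for every $i$. An order of $r$ therefore allows sample sizes to differ by slightly more than $2r$ subjects.

For $z$ and $\chi^2$ tests, no choice of $r$ improves the factor 2. This factor is not the limit of the $F$ factor as $m\to\infty$. The two statements are consistent because Theorem 1 allows arbitrarily large statistics at each fixed $m$.

## 4. Examples

Two studies are enough to produce two peaks. Take two-sided $z$ tests with $r=1$ and $(n,z)=(10,\,4.5)$ and $(10000,\,3.5)$. The combined log BFF is $0$, $4.84$, $3.53$ and $4.96$ at $\omega=0$, $0.04$, $0.15$ and $0.8$, and it tends to $-\infty$.

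We next consider the 20 one-sided Stroop tests in Table 3 of DSJ. Their sample sizes range from 44 to 318, so (3) requires $r\ge130.77\ldots$. At the fitted order $r=9.99$ the designs alone do not guarantee one peak. The inequalities behind Theorem 1 nevertheless give one for the observed statistics.

Let $L(s)$ be the combined log BFF, $T_i=n_is$ and $y_i=t_i^2/m_i$. Equation (7) below gives

$$sL'(s)>\sum_i\frac{T_i\,[\,t_i^2/2-a(1+T_i)\,]}{(1+T_i)(1+T_i+y_i)}.$$

For $s\le0.008$ every bracket is positive. For $0.008\le s\le1/44$, at most four brackets are negative, and they sum to more than $-26.5$. Their terms contribute more than $-26.5/4$, while the site with $n=242$ contributes more than $8.3$. Thus $L$ increases on $(0,1/44]$.

For $s\ge1/44$ we have $T_i\ge1$. Inequality (8) with $v=0$ then shows that $sL'$ decreases, provided

$$m_i(1+T_i+y_i)^2\le(m_i+2a)(1+y_i)(1+T_i)^2\quad\text{for all } i.$$

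This holds at the 19 larger sites because $T_i^2>1+y_i$. At the smallest site it holds for $T_i=1$, and hence for all larger $T_i$. The Stroop BFF with $r=9.99$ therefore has exactly one peak.

## 5. Discussion

Condition (2) can be checked before any data are collected. When it holds, a local search finds the maximum of the BFF, and the effect sizes whose Bayes factors exceed a given level form an interval.

Theorem 2 identifies a difference between integer and fractional orders that is not visible in convergence rates. It is a worst-case statement. Its constructions use many studies and extreme statistics, and it does not say that multiple peaks are common.

We have not treated $m\le2$, one-sided statistics of the wrong sign, or the number of peaks for $t$ and $F$ tests. The exact growth rate within the bounds of Theorem 2(b) also remains open.

# Supplemental Material

Throughout, $L$ is the combined log BFF, $S$ is the number of studies, and $\Phi(u)$ is the hypergeometric function in (1). Since $L$ is analytic and non-constant for $s>0$, its local maxima there are strict.

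## Proofs of the results supporting Table 1

Write $\ell(T)$ for the log Bayes factor of one study as a function of $T=\tau^2>0$. We first show, for each test, that

$$\ell'+(T+v)\ell''\le0\quad(1/\kappa\le v\le1),\qquad a\ell''\le(\ell')^2,\qquad \lim_{T\to\infty}T\ell'=-a, \tag{4}$$

and that the first inequality is strict when the statistic is nonzero. A zero statistic gives $\ell=-a\log(1+T)$, which satisfies (4). We therefore assume that the statistic is positive.

In a one-sided test, $\Phi$ is increased by a positive multiple of $\sqrt u\,{}_1F_1(r+1,\frac32;u)$ or $\sqrt u\,{}_2F_1(r+1,\frac m2+1,\frac32;u)$ (DSJ, Supplemental Material). These are second solutions of the same differential equations, so only the initial conditions below change. The use of Riccati equations to prove monotonicity of hypergeometric ratios is standard; see Segura (2024).

**$z$ and $\chi^2$ tests:** *The relations (4) hold with $\kappa=2$.*

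*Proof.* Let $g=\Phi'/\Phi$. Kummer's equation gives

$$ug'=a-bg-ug(g-1).$$

We have $g(0)=a/b>1$ and $g'(0)<0$, except in a one-sided test, where $g$ has a simple pole in $\sqrt u$ with positive coefficient. In both cases $g>1$ and $g'<0$ for small $u>0$.

These inequalities cannot fail at a first point. If $g=1$ there, then $ug'=r>0$. If $g>1$ and $g'=0$ there, then $ug''=-g(g-1)<0$. Hence $g$ decreases, and the equation forces its limit to be 1.

Put $x=h/2$ and $B=1/(1+T)$. With $g$ evaluated at $xTB$,

$$\ell'=xgB^2-aB,\qquad \ell''<-2xgB^3+aB^2. \tag{5}$$

Therefore $\ell'+(T+v)\ell''<xgB^3(1-2v-T)-a(1-v)B^2\le0$ for $\frac12\le v\le1$. Also $(\ell')^2-a\ell''>(xgB^2)^2$, and $T\ell'\to-a$. ∎

**$t$ and $F$ tests:** *If $m\ge3$, the relations (4) hold with $\kappa=1+2r/(k+m-2)$.*

*Proof.* Put $d=m/2\ge\frac32$ and

$$\varepsilon=\frac1\kappa=\frac{b+d-1}{a+d-1}\in\left(\frac ba,1\right).$$

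Let $\xi=u/(1-u)$ and $\Psi(\xi)=(1-u)^a\Phi(u)>0$. Pfaff's transformation of the hypergeometric equation gives

$$\xi(1+\xi)\Psi''+[b+(a-d+1)\xi]\Psi'=ad\,\Psi .$$

The derivative $\Psi'$ is positive near 0. It stays positive, because $\Psi''>0$ wherever $\Psi'=0$. Define $\theta(\xi)$ by $\Psi'/\Psi=d/(\xi+\theta)$. Substitution yields

$$\xi(1+\xi)\theta'=(a+d-1)\,\xi\,(\varepsilon-\theta)-\theta(a\theta-b). \tag{6}$$

Here $\theta(0)=b/a$ and $(1+b)\theta'(0)=(a+d-1)(\varepsilon-b/a)>0$. In a one-sided test, $\theta$ is instead analytic in $\sqrt\xi$, with $\theta(0)=0$ and a positive coefficient of $\sqrt\xi$. In both cases $0<\theta<\varepsilon$ and $\theta'>0$ for small $\xi>0$.

Again there is no first point of failure. By (6), $\theta=\varepsilon$ would give $\theta'<0$, while $\theta<\varepsilon$ and $\theta'=0$ would give $\theta''>0$. Thus $\theta$ increases. Its limit is $\varepsilon$, since otherwise $\xi\theta'$ would have a positive limit.

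Now put $x=kf/m$. At the argument in (1), $\xi=Tx/(1+T+x)$, and

$$\ell=a\log\frac{1+x}{1+x+T}+\log\Psi(\xi).$$

Define

$$\phi=\frac{\theta(1+x)}{x+\theta}\in(0,1),\qquad A=\frac1{T+\phi},\qquad B=\frac1{T+1+x}.$$

Then $\xi+\theta=(x+\theta)B/A$ and $d\xi/dT=(\xi+\theta)(A-B)$. Since $d\phi/dT>0$,

$$\ell'=dA-(a+d)B,\qquad \ell''<-dA^2+(a+d)B^2. \tag{7}$$

It follows that $T\ell'\to-a$ and $(\ell')^2-a\ell''>d(a+d)(A-B)^2$. For $v\ge0$ it also follows that

$$\ell'+(T+v)\ell''<d(\phi-v)A^2-(a+d)(1+x-v)B^2. \tag{8}$$

The right side is linear in $v$ and negative at $v=1$. It remains to show that it is nonpositive at $v=\varepsilon$, that is,

$$d(x+\theta)[\theta(1-\varepsilon)-x(\varepsilon-\theta)]\le(a+d)(x+1-\varepsilon)(\xi+\theta)^2 .$$

The right side minus the left side equals $c_2x^2+c_1x+c_0$, where

$$c_2=d(\varepsilon-\theta),\qquad c_1\ge\theta[a\theta+2(a+d)\xi-d(1-2\varepsilon)],\qquad c_0\ge(1-\varepsilon)a\theta^2 .$$

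Put $\Delta=a(\varepsilon-\theta)>0$. Because $c_2x^2+c_0\ge2x\sqrt{c_0c_2}$, it suffices to prove

$$a\theta+2(a+d)\xi+2\sqrt{d(1-\varepsilon)\Delta}\ \ge\ d(1-2\varepsilon). \tag{9}$$

This is clear if $\varepsilon\ge\frac12$. If $\varepsilon<\frac12$, the third term is at least $\sqrt{2d\Delta}$, so (9) is also clear when $\Delta\ge d/2$.

Assume then that $\varepsilon<\frac12$ and $\Delta<d/2$. We have

$$a\theta=b+(d-1)(1-\varepsilon)-\Delta .$$

Since $b\ge\frac12$, inequality (9) follows from

$$2(a+d)\xi+\big(\sqrt{2d\Delta}-\Delta\big)\ge\tfrac12 .$$

The term in parentheses is nonnegative and increasing for $\Delta\in[0,d/2]$. It exceeds $\frac12$ at $\Delta=\frac16$, which settles the case $\Delta\ge\frac16$. If $\Delta<\frac16$, then $a\theta>b+\frac1{12}$. Equation (6) and $\theta'>0$ then give $(a+d)\xi>a\theta(a\theta-b)/\Delta>\frac14$. ∎

**Proof of Theorem 1(a).** Let $n^*=\max_i n_i$ and $v_i=n_i/n^*$. Condition (2) says that $1/\kappa_i\le v_i\le1$. Summing over studies,

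$$(s+1/n^*)L'(s)=\sum_i(n_is+v_i)\,\ell_i'(n_is).$$

By (4), this is strictly decreasing and eventually negative, unless all statistics are zero. In that case $L'<0$ everywhere. ∎

**Proof of Theorem 1(b).** Label two designs so that $n_2>\kappa_1n_1$. Since $L'$ is eventually negative, it suffices to give $L'$ the signs $+,-,+$ at three increasing points. We call the $s$-derivative of a study's log Bayes factor its score.

*Case $m_1=\infty$.* The function $\varrho(s)=(1+n_2s)/(1+n_1s)^2$ has $\varrho(0)=1$ and $\varrho'(0)>0$. Choose $0<s_2<s_3$ and $q$ with $\varrho(s_2)<q<\min\{\varrho(s_3),a/b\}$.

Take $M$ studies of design 2 with statistic zero, and one study of design 1 with $h/2=Man_2/(qn_1)$. By (5), for $s>0$,

$$\frac{L'(s)}{Ma}\to\frac{n_2}{1+n_2s}\left(\frac{\varrho(s)}q-1\right)\qquad(M\to\infty).$$

Thus $L'(s_2)<0<L'(s_3)$ for large $M$. Also $L'(0+)>0$ for large $M$, because $g(0+)\ge a/b>q$.

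*Case $m_1<\infty$.* Let $d,\theta,\varepsilon$ refer to design 1. By (7), as $f\to\infty$ its score tends to

$$\sigma_1(s)=\frac d{s+\theta(n_1s)/n_1}.$$

We choose $v\in(\theta(0)/n_1,\varepsilon/n_1)$ and a statistic for design 2 whose score satisfies $\sigma_2(0)=-a/v$. For one-sided tests, take $v=1/n_2$ and the statistic zero. Otherwise take any $v>1/n_2$ in that interval. A suitable statistic exists because, by (1), $\sigma_2(0)$ moves continuously from $-an_2$ to positive values as the statistic grows.

By (4), $(-a/\sigma_2)'\le1$ as long as $\sigma_2<0$. Hence $\sigma_2(s)\le-a/(s+v)$ for all $s$, and

$$\varrho(s):=\frac{\sigma_1(s)}{-\sigma_2(s)}\le\frac da\cdot\frac{s+v}{s+\theta(n_1s)/n_1}.$$

The choice of $v$ gives $\varrho(0+)>d/a$, and $\varrho(s)<d/a$ for large $s$. The limit in (4) gives $\varrho(s)\to d/a$. There are therefore points $0<s_1<s_2<s_3$ and a rational $q$ with $\varrho(s_2)<q<\min\{\varrho(s_1),\varrho(s_3)\}$. Replicate the two studies in the proportion $1:q$, with $f$ large in design 1. ∎

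## Proof of Theorem 2 for integer orders

Rescale $s$ so that all sample sizes lie in $[1,R]$. Rational sample sizes can be converted to integers by another rescaling. Write $K_z(s)=(1+zs)^{-2}$, so that $\int_0^nK_z(s)\,dz=n/(1+ns)$. For nodes $0<z_1<\dots<z_J<R$ and weights $c_i>0$, define

$$F(s)=\sum_{i=1}^Jc_iK_{z_i}(s)-\int_0^RK_z(s)\,dz. \tag{10}$$

**Upper bound:** *If $r$ is an integer and $L$ has $J+1\ge2$ peaks, then $Rx_J>1$.*

*Proof.* By Kummer's transformation, $e^{-u}\Phi(u)$ is a multiple of the Laguerre polynomial $L_r^{(b-1)}(-u)$. Thus $\Phi(u)=e^u\prod_{j=1}^r(1+w_ju)$ with all $w_j>0$. The score of a study with $x=h/2$ is

$$xnK_n+\sum_{j=1}^r\int_n^{n(1+w_jx)}K_z\,dz+a\int_n^RK_z\,dz-a\int_0^RK_z\,dz .$$

Hence $L'/(aS)=\int K_z\,\mu(dz)-\int_0^RK_z\,dz$ for a finite positive measure $\mu$ on $[1,\infty)$.

Choose $2J$ distinct positive zeros $s_j$ of $L'$. We have

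$$K_z(s_j)=s_j^{-2}\int_0^\infty ue^{-zu}e^{-u/s_j}\,du .$$

Descartes' rule for exponential sums and Laplace transforms (Pólya and Szegő, 1976, Part V) shows that a nontrivial combination of the functions $z\mapsto K_z(s_j)$ has at most $2J-1$ zeros in $[0,\infty)$, counted with multiplicity.

A Chebyshev system of dimension $2J$ on an interval has an exact quadrature rule with $J$ interior nodes and positive weights (Karlin and Studden, 1966, Ch. II). We may therefore choose (10) so that $F(s_j)=0$ for all $j$.

We claim that $z_1\ge1$. Otherwise, choose a nontrivial combination $Q$ with double zeros at $z_2,\dots,z_J$ and one more zero just to the right of $z_1$. That zero is simple, and there are no others. After a change of sign, $Q(z_1)<0$ and $Q\ge0$ on $[1,\infty)$. This contradicts $\int Q\,d\mu=\int_0^RQ\,dz=c_1Q(z_1)$.

We now compare $z_1$ with $Rx_J$, using equations of Stieltjes' electrostatic type (Szegő, 1975, §6.7). Put $\zeta=1+Rs$, $\zeta_j=1+Rs_j>1$ and $v_i=R/z_i-1>0$. Comparing zeros, poles and leading coefficients gives

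$$F=-R\,\frac{\prod_{j=1}^{2J}(\zeta-\zeta_j)}{\zeta\prod_{i=1}^J(\zeta+v_i)^2}. \tag{11}$$

By (10), the residue at each $-v_i$ is zero. This means that

$$\sum_{j=1}^{2J}\frac{v_i}{v_i+\zeta_j}=1+2\sum_{l\ne i}\frac1{1-v_l/v_i}. \tag{12}$$

For the Gauss–Legendre rule on $[0,R]$, $F$ vanishes to order $2J$ at $s=0$. The corresponding values $v_i^0$ therefore satisfy (12) with every $\zeta_j=1$.

Choose $i$ to minimize $v_i/v_i^0$. Then $v_l/v_i\ge v_l^0/v_i^0$ for $l\ne i$, and the two ratios lie on the same side of 1. So the right side of (12) is at least its Gauss–Legendre value, and

$$\frac{2Jv_i}{v_i+1}>\sum_j\frac{v_i}{v_i+\zeta_j}\ge\frac{2Jv_i^0}{v_i^0+1}.$$

The minimal ratio thus exceeds 1. In particular $v_1>v_1^0$, which gives $1\le z_1<Rx_J$. ∎

**Lower bound:** *If $r>0$ and $Rx_J>1$, some combined BFF has at least $J+1$ peaks.*

*Proof.* After decreasing $R$ slightly, we may assume that it is rational. At the Gauss–Legendre rule, all nodes lie in $(1,R)$ and $\sum c_i=R$. By (11), $F(s)=-cs^{2J}+O(s^{2J+1})$ with $c>0$.

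The map from $(c_i,z_i)$ to the first $2J$ Taylor coefficients of $F$ is locally invertible, because its Jacobian is a rescaled confluent Vandermonde matrix. For small $\delta>0$, perturb the rule so that these coefficients agree with those of $-c\prod_{j=1}^{2J}(s-j\delta)$. Then

$$\delta^{-2J}F(\delta u)\to-c\prod_{j=1}^{2J}(u-j)\qquad(\delta\to0).$$

We obtain a rule with nodes in $(1,R)$ and $(a/b)\sum c_i>R$, for which $F$ has signs $-,+,\dots,-$ at $2J+1$ increasing positive points. A further small perturbation makes the nodes rational.

Take $M$ studies with $n=R$ and $h=0$. For each $i$, add one study with $n=z_i$ and $h/2=Mac_i/z_i$. By (5), as $M\to\infty$,

$$\frac{L'(s)}{Ma}\to F(s)\quad(s>0),\qquad \frac{L'(0)}{Ma}\to\frac ab\sum_ic_i-R>0 .$$

For large $M$, $L'$ changes from positive to negative at least $J+1$ times. ∎

A single study with $h>k$ has one peak, and $x_J$ decreases with $J$. Theorem 2(a) follows.

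## Proof of Theorem 2 for fractional orders

Put $\rho=R-1$ and $p=s/(1+s)$. A study with $n=1+\alpha$ and $y=nh/2$ has log Bayes factor

$$\ell_{\alpha,y}(p)=a\log\frac{1-p}{1+\alpha p}+\log\Phi\!\left(\frac{yp}{1+\alpha p}\right),\qquad 0\le\alpha\le\rho,\quad y\ge0. \tag{13}$$

A function is completely monotone (CM) if it is the Laplace transform of a positive measure on $[0,\infty)$. A Bernstein function is a nonnegative function with a CM derivative. Products of CM functions are CM, and so is a CM function of a Bernstein function (Schilling, Song and Vondraček, 2012, Chs. 1 and 3). In particular, the reciprocal of a positive Bernstein function is CM.

**Lemma:** *For every $r>0$, $g=\Phi'/\Phi$ is CM.*

*Proof.* Let $M_{r,b}(u)={}_1F_1(-r,b;-u)=e^{-u}{}_1F_1(b+r,b;u)$ and $G_{r,b}=M_{r,b}'/M_{r,b}$. Then $g=1+G_{r,b}$. We use the identities (DLMF, §§13.2–13.3)

$$M_{r,b}'=\frac rbM_{r-1,b+1},\qquad uG_{r,b}=r\left(1-\frac{M_{r-1,b}}{M_{r,b}}\right),$$

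$$(b+r)\frac{M_{r+1,b}}{M_{r,b}}=2r+b+u-r\frac{M_{r-1,b}}{M_{r,b}},\qquad \frac r{G_{r,b}}=b+u+uG_{r-1,b+1}.$$

For $0\le c<b$, the function ${}_1F_1(c,b;-u)$ is either 1 or the Laplace transform of a beta distribution, so it is CM.

Let $0<r\le1$. The first identity shows that $M_{r,b}$ is Bernstein. Hence $G_{r,b}$ is CM. If also $b\ge1$, then $M_{r-1,b}/M_{r,b}$ is CM.

For $b\ge1$, the third identity extends the last statement to all $r>0$ by induction. The second then shows that $uG_{r,b}$ is Bernstein for $b\ge1$ and $r>0$. Finally, for $r>1$ and any $b>0$, the fourth shows that $r/G_{r,b}$ is Bernstein. ∎

**Upper bound:** *For $r>0$ and $R\ge2$, $N_r(R)\le CR\log R$.*

*Proof.* We count zeros of a bounded analytic function, as Polyanskiy and Wu (2020) do for mixture models. By (13) and the lemma,

$$V(p):=\frac1{aS}\frac{dL}{dp}=W(p)-D(p),\qquad D(p)=\frac\rho{1+\rho p}+\frac1{1-p},$$

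where $W$ is CM. Here we used that $\rho/(1+\rho p)-\alpha/(1+\alpha p)=\int_\alpha^\rho(1+zp)^{-2}dz$ is CM.

Take any finite set of zeros $p_1<p_2<\cdots$ of $V$ in $(0,1)$. The function $(1-p_1)V(p_1+(1-p_1)p)$ has the same form with a smaller $\rho$. We may therefore assume that $p_1=0$ and $\rho\le R-1$. Then $|W|\le W(0)=D(0)\le R$ in the right half-plane. In that half-plane,

$$Z(p)=\frac{1-p}{1+p}\,\frac{V(p)}{2R}$$

is analytic, $|Z|\le1$, and $|Z(1)|=1/(4R)$.

Let $\delta=1/(8R)$. Division by Blaschke factors gives

$$\frac1{4R}\le\prod_j\frac{1-p_j}{1+p_j}\le e^{-2\sum_j p_j}.$$

At most $4R\log(4R)$ of the zeros therefore exceed $\delta$.

Suppose that $2K\ge2$ zeros lie in $[0,\delta]$. By Rolle's theorem, $V^{(K)}(p_*)=0$ for some $p_*\in(0,p_{K+1})$. On the convex set $\{\operatorname{Re}p\ge p_*,\ |p|\le\frac12\}$, we have $|D^{(K)}|\le2K!R^{K+1}$. Complete monotonicity gives $|W^{(K)}(p)|\le|W^{(K)}(p_*)|=|D^{(K)}(p_*)|$ on the same set. Hence $|V^{(K)}|\le4K!R^{K+1}$ there.

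Apply the Hermite–Genocchi formula for the interpolation remainder at the zeros $p_{K+1},\dots,p_{2K}$. On the segment from $\delta-i\delta$ to $\delta+i\delta$, it gives $|V|\le4R(2R\delta)^K$, and hence $|Z|\le2^{-K}$.

In the half-plane $\operatorname{Re}p>\delta$, this segment has harmonic measure at least $\delta/2$ at the point 1. Therefore $\log(4R)\ge(\delta/2)K\log2$, and $K=O(R\log R)$. ∎

**Lower bound:** *If $r$ is not an integer and $0<\beta<1$, then $N_r(R)\ge\lfloor N/2\rfloor$ for large $R$, where $N=\lfloor(R-1)^\beta\rfloor$.*

Since $\beta$ is arbitrary, this completes Theorem 2(b).

*Proof.* Again let $\rho=R-1$. Let $\mathcal C$ consist of the finite nonnegative combinations of the functions (13) and the functions $p/(1+\alpha p)$, $0\le\alpha\le\rho$.

Because $g\to1$, the function $p/(1+\alpha p)$ is the pointwise limit of $\ell_{\alpha,y}/y$ on $(0,1)$ as $y\to\infty$. We can also approximate coefficients and values of $\alpha$ by rationals and clear denominators. So any finite set of strict inequalities between values of a member of $\mathcal C$ on $(0,1)$ is shared by an actual combined log BFF.

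Suppose that the Taylor coefficients of $p,\dots,p^N$ of members of $\mathcal C$ fill $\mathbb R^N$. Choose $\varphi_j^\pm=\pm p^j+O(p^{N+1})$ in $\mathcal C$. Let $\sum_{j=1}^Nc_ju^j$ have $\lfloor N/2\rfloor$ strict local maxima in $(0,\infty)$. Then $\sum_j|c_j|\delta^{-j}\varphi_j^{\operatorname{sign}c_j}(\delta u)$ converges to this polynomial as $\delta\to0$, and the result follows.

Otherwise, some nonzero linear functional $\mathcal L$ of these $N$ coefficients is nonnegative on $\mathcal C$. We show that this is impossible for large $\rho$. Below, $C$ denotes constants that depend only on $k,r,\beta$.

*Step 1: the dual polynomial.* Define $I(z)=\mathcal L[\log(1+zp)]$. This is a nonzero real polynomial of degree at most $N$, with $I(0)=0$. Applying $\mathcal L$ to $p/(1+\alpha p)$ and $\ell_{\alpha,0}$ gives $I'(\alpha)\ge0$ and $I(\alpha)\le I(-1)$ on $[0,\rho]$. We may therefore normalize so that

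$$I(0)=0,\qquad I(-1)=1,\qquad 0\le I\le1\ \text{ on }[0,\rho]. \tag{14}$$

Let $H(\alpha,y)=\mathcal L[\log\Phi(yp/(1+\alpha p))]$. It is a polynomial of degree at most $N$ in each variable, and $H\ge-a$ on $[0,\rho]\times[0,\infty)$.

Let $w$ range over the negative reciprocals of the zeros of $\Phi$. The lemma shows that $g$ is analytic in the right half-plane, so $\operatorname{Re}w\ge0$. Since $\Phi$ is entire of order one, $\sum|w|^2<\infty$ and $\Phi(u)=e^{au/b}\prod(1+wu)e^{-wu}$. Thus

$$H(\alpha,y)=\frac ab\,yI'(\alpha)+\sum_w\big[I(\alpha+wy)-I(\alpha)-wyI'(\alpha)\big], \tag{15}$$

with locally uniform convergence on $\mathbb C^2$.

Because $r$ is not an integer, $\Phi$ has zeros $\pm2\pi ij+O(\log j)$ for all large integers $j$ (DLMF, Eq. 13.9.9). Put $\gamma=(1+\beta)/2$. We can then fix one of the numbers $w$, say $w_*$, whose argument $\psi\in(0,\pi/2]$ satisfies

$$c_*:=\cos(\gamma(\pi-\psi))>0 .$$

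*Step 2: polynomial estimates.* Set $\Lambda=(\log\rho)^3$ and $E(u)=(u/\Lambda)^\gamma$. Let $Q$ be a polynomial of degree at most $N$. We use the following classical facts; for the first three, see Borwein and Erdélyi (1995).

- Markov's inequality: on an interval of length $l$, $\max|Q'|\le(2N^2/l)\max|Q|$. In particular, $|I^{(j)}|\le\rho^j$ on $[0,\rho]$ for large $\rho$.
- Nikolskii's inequality: on a unit interval, $\max|Q|\le CN^2\int|Q|$.
- Bernstein's growth bound: if $|Q|\le1$ on $[0,\rho]$, then
$$\log|Q(z)|\le N\log(7|z|/\rho)\le o(1)E(|z|)\qquad(|z|\ge\rho). \tag{16}$$
The $o(1)$ is uniform in $z$ as $\rho\to\infty$, because $N(\Lambda/\rho)^\gamma\to0$.
- The two-constants theorem in a slit disc: if $|Q|\le1$ on $[0,u]$ and $0<\eta<1$, then
$$\log^+\max_{|z|\le\eta u}|Q|\le2\sqrt\eta\ \log^+\max_{|z|\le u}|Q|. \tag{17}$$
Indeed, the map $\sqrt{z/u}$ shows that the circle has harmonic measure at most $(4/\pi)\arctan\sqrt{|z|/u}$ at $z$.

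*Step 3: an upper bound on $H$.* Fix $\alpha\in[0,1]$ and integrate (15) against $e^{-E(y)}$ over $y>0$. In the term indexed by $w$, rotate the path to $y=ue^{-i\arg w}$, $u>0$. On this path the weight has modulus at most $e^{-\cos(\gamma\pi/2)E(u)}$, and $wy=|w|u$ is real.

By Taylor's theorem and (16) applied to $\rho^{-2}I''$, the bracket has modulus at most $C|w|^2u^2\rho^2e^{o(1)E(u)}$. Summing over $w$ gives

$$\int_0^\infty\big(H(\alpha,y)+a\big)e^{-E(y)}\,dy\le C\rho^2\Lambda^3 .$$

The integrand is nonnegative. Nikolskii's inequality therefore bounds $|H|$ by $\rho^Ce^{E(y)}$ on $[0,1]\times[y,y+1]$. By Markov's inequality, every partial derivative of $H$ of a fixed order obeys a bound of the same form at $(0,y)$.

*Step 4: isolating one zero.* Let $\eta=c_*^2/16$ and define

$$P(z)=z^2\prod_{w\ne w_*,\ |w|>\eta|w_*|}(z-w)=\sum_{j=2}^JP_jz^j .$$

The product is finite, and $P$ does not depend on $\rho$. From (15),

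$$\sum_{j=2}^JP_j\,\partial_y^j\partial_\alpha^{J-j}H(0,y)=\sum_wP(w)\,I^{(J)}(wy).$$

On the right, $P(w_*)\ne0$. All other nonzero terms have $|w|\le\eta|w_*|$, and $\sum|P(w)|<\infty$.

Put $Q=\rho^{-J}I^{(J)}$ and $U(u)=\log^+\max_{|z|\le u}|Q|$. Then $|Q|\le1$ on $[0,\rho]$. Step 3 and complex conjugation give

$$\log|Q(z)|\le C\log\rho+CE(|z|)+U(\eta|z|)\qquad(\arg z=\pm\psi). \tag{18}$$

*Step 5: the contradiction.* Let $A=\sup_{u\ge0}U(u)/(1+E(u))$, which is finite because $Q$ is a polynomial. Use (17) and (18) when $|z|\le\rho$, and (16) when $|z|\ge\rho$. On both rays we obtain

$$\log|Q(z)|\le A'\,(1+E(|z|)),\qquad A'=C\log\rho+\tfrac12c_*A .$$

The rays divide the plane into two sectors. The function $\operatorname{Re}(z/\Lambda)^\gamma$ is harmonic in the sector containing the positive axis, and $\operatorname{Re}(-z/\Lambda)^\gamma$ is harmonic in the other. Each lies between $c_*E(|z|)$ and $E(|z|)$ in its sector.

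The subharmonic function $\log|Q|-A'[1+\operatorname{Re}(\pm z/\Lambda)^\gamma/c_*]$ is thus nonpositive on the boundary and tends to $-\infty$ at infinity. The maximum principle gives $A\le A'/c_*$. Hence $A\le C\log\rho$.

It follows that $|I^{(J)}|\le\rho^C$ on $|z|\le\Lambda$. Since $|I^{(j)}(0)|\le\rho^j$, Taylor's theorem gives $|I|\le\rho^C$ on the same disc. By (17),

$$\log^+\max_{|z|\le2}|I|\le C\Lambda^{-1/2}\log\rho\to0 .$$

As $I(0)=0$, Schwarz's lemma yields $|I(-1)|\le\frac12+o(1)$. This contradicts (14). ∎

## References

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Datta, S., Guha, R., Shudde, R. and Johnson, V. E. (2025). On Bayes factor functions. arXiv:2506.16674.

Datta, S., Shudde, R. and Johnson, V. E. (2023). Bayes factors based on test statistics and non-local moment prior densities. arXiv:2310.16213.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 13.

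Gross, E., Drton, M. and Petrović, S. (2012). Maximum likelihood degree of variance component models. *Electronic Journal of Statistics* 6, 993–1016.

Grządziel, M. (2016). On the maximum likelihood degree of linear mixed models with two variance components. arXiv:1608.08789.

Johnson, V. E. (2005). Bayes factors based on test statistics. *Journal of the Royal Statistical Society B* 67, 689–701.

Johnson, V. E., Pramanik, S. and Shudde, R. (2023). Bayes factor functions for reporting outcomes of hypothesis tests. *Proceedings of the National Academy of Sciences* 120, e2217331120.

Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *Journal of the Royal Statistical Society B* 72, 143–170.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer.

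Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.

Segura, J. (2024). On bounds for ratios of contiguous hypergeometric functions. arXiv:2408.05573.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
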